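# An Inverse-Square-Root Law between the Fluid and the True Regret of Warm-Started Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prior of Thompson sampling can be tuned for a population of bandits by minimizing a belief ODE, a differentiable regret proxy in which every posterior update is replaced by its mean. We ask what this minimization returns when it is carried out exactly. For Gaussian bandits, the infimum of the distributionally robust proxy objective is zero, and every near-minimizer has true regret linear in the horizon $T$. For priors of comparable strength across arms, we determine the whole trade-off up to logarithmic factors. If the proxy value is at most $v\le c\sqrt T/\log T$, then the best possible true value is $\widetilde\Theta(T/\sqrt{1+v})$. A constant factor above this threshold, it drops from $\widetilde\Theta(T^{3/4})$ to $\widetilde\Theta(\sqrt T)$. Restricting the search to optimistic priors removes the failure.

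## 1 Introduction

When one bandit algorithm is restarted for many users, its prior is a natural thing to optimize. Mukherjee et al. (2026) choose it to minimize worst-case Bayes regret over nested Kullback–Leibler (KL) balls of task distributions. Regret has no closed form, so they optimize one of two proxies. The proxy they analyse is the *belief ODE*, which integrates the regret rate along a noise-free posterior trajectory.

Existing theory gives reasons to trust such a proxy. For a fixed prior and a fixed task with a unique best arm, the pull counts of Gaussian Thompson sampling are asymptotically deterministic (Fan and Glynn, 2022; Han, 2026). An optimizer, however, does not hold the prior fixed. It sees the horizon and searches for the prior that the flow rates most highly.

We show that this search selects priors for which the flow is unstable. Under a pessimistic prior, a pull raises the posterior mean of the pulled arm, so an early lead reinforces itself. In the flow, the best arm takes the lead however small its advantage is. In the real algorithm, noise can give the lead to another arm.

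It is known that some priors make Thompson sampling fail (Liu and Li, 2016; Simchowitz et al., 2021). Our results show that a small proxy value *forces* failure, and they determine its size.

**Contributions.**

- **Collapse of the proxy.** The proxy can be driven to zero on all tasks at once, for Gaussian and for Beta–Bernoulli bandits.
- **Failure of all near-minimizers.** Every product Gaussian prior with bounded proxy value has linear true regret, even without deployment shift.
- **A tight exchange rate.** We find the best true value compatible with each proxy value. The main tool is a path-counting inequality that limits how long a self-reinforcing learner can remain undecided.
- **A safe class.** On optimistic priors, the true value is at most $C\log^2T$ times the proxy value.

Section 2 gives the setting, Sections 3–5 state the results, and Section 6 discusses their limits. Appendix A covers related work and Appendix B contains the proofs.

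## 2 Problem Setting

There are $A\ge2$ arms. A task is a vector $\vartheta\in\Theta:=[0,1]^A$. Arm $a$ has rewards $\mathcal N(\vartheta_a,1)$ and gap $\Delta_a:=\max_b\vartheta_b-\vartheta_a$.

A warm start $\varphi=(\nu,\kappa)\in\Phi:=\mathbb R^A\times(0,\infty)^A$ is the prior $\bigotimes_a\mathcal N(\nu_a,1/\kappa_a)$. After $n_a$ pulls with reward sum $S_a$, arm $a$ has posterior precision and mean
$$k_a=\kappa_a+n_a,\qquad \mu_a=(\kappa_a\nu_a+S_a)/k_a.$$
Thompson sampling draws independent $X_a\sim\mathcal N(\mu_a,1/k_a)$ and plays the arm with the largest draw. We write $\psi_a(n,S)$ for the probability that it plays $a$, and $\mathrm{BR}_T(\vartheta;\varphi):=\mathbb E\sum_{t\le T}\Delta_{A_t}$ for its regret.

**The belief ODE.** Averaging the update of the natural coordinates $(k_a\mu_a,k_a)$ gives $S_a=n_a\vartheta_a$. The flow and the proxy are therefore
$$\dot n_a=\psi_a\big(n,(n_b\vartheta_b)_b\big),\quad n(0)=0,\qquad \ell(\vartheta;\varphi):=\sum_a\Delta_an_a(T).\tag{1}$$

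**The robust objective.** Given subgroup references $\widehat P_1,\dots,\widehat P_M$ and nominal weights $\widehat{\mathbf w}$, let
$$\mathcal V[f]:=\sup_{D_{\rm KL}(\mathbf w\|\widehat{\mathbf w})\le\delta_w}\ \sum_mw_m\sup_{D_{\rm KL}(Q\|\widehat P_m)\le\delta_m}\mathbb E_Q[f].$$
We compare $V^{\rm true}(\varphi):=\mathcal V[\mathrm{BR}_T(\cdot;\varphi)]$ with $V^{\rm ODE}(\varphi):=\mathcal V[\ell(\cdot;\varphi)]$. Neither contains sampling error or solver error.

**Assumption 1 (Regular population).** *Each $\widehat P_m$ has a density on $\Theta$ that is bounded above and away from zero, and each $\delta_m$ is positive.*

Assumption 1 holds throughout, and $T$ is larger than a constant. The constants $c,C>0$ may change between occurrences. They depend only on $A$, the density bounds, the radii and, in Theorem 3, the ratio $K$. We write $\varphi_{B,\kappa}$ for the prior $\mathcal N(-B,1/\kappa)$ on every arm.

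## 3 Minimizing the Proxy

**Theorem 1 (Collapse of the proxy).** *If $B,\kappa\ge1$ and $B\sqrt\kappa\ge C\log(BT)$, then*
$$\sup_{\vartheta\in\Theta}\ell(\vartheta;\varphi_{B,\kappa})\le C\,\frac{\sqrt\kappa}{B}\log(BT).$$
*In particular, $\inf_{\varphi\in\Phi}V^{\rm ODE}(\varphi)=0$.*

The Beta–Bernoulli flow of Mukherjee et al. (2026) has the same defect.

**Proposition 1 (Beta–Bernoulli bandits).** *Take Bernoulli rewards and the prior $\mathrm{Beta}(\alpha,1)$ on every arm. For fixed $T$, as $\alpha\downarrow0$, the proxy tends to zero uniformly on $\Theta$. Thompson sampling converges to the policy that plays uniformly until its first success and then keeps that arm.*

Appendix B.2 proves both results. They leave open whether some other prior is good for both objectives. The next theorem rules this out.

**Theorem 2 (Small proxy value forces large regret).** *If $\varphi\in\Phi$ and $V^{\rm ODE}(\varphi)\le v\le c\sqrt T/\log T$, then*
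$$V^{\rm true}(\varphi)\ \ge\ \sum_m\widehat w_m\,\mathbb E_{\widehat P_m}[\mathrm{BR}_T(\vartheta;\varphi)]\ \ge\ c\,Te^{-Cv}.$$

The proof is in Appendix B.3. Suppose an admissible subset of $\Phi$ contains one prior $\varphi_{B,1}$ with $B\ge C\log T$. By Theorems 1 and 2, every prior that minimizes the proxy over this set to within an additive error of one has true regret $\Theta(T)$. The uniform proxy error $\epsilon_{\rm proxy}$ in Theorem 2 of Mukherjee et al. (2026) is thus of order $T$ on such a set.

## 4 The Exchange Rate between Proxy and True Regret

Fix $K\ge1$. Let $\Phi_K$ contain the priors with $\max_a\kappa_a\le K\min_a\kappa_a$ and arbitrary means. The best true value compatible with a proxy value of at most $v$ is
$$F(v):=\inf\{V^{\rm true}(\varphi):\varphi\in\Phi_K,\ V^{\rm ODE}(\varphi)\le v\}.$$

**Theorem 3 (Inverse-square-root law).**

*(a) If $0<v\le c\sqrt T/\log T$, then*
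$$\frac{c\,T}{\sqrt{1+v}\,\log^{3/2}(2+v)}\ \le\ F(v)\ \le\ \frac{C\,T\log^{5/4}T}{\sqrt{1+v}}.$$

*(b) If $v\ge C\sqrt T/\log T$, then $c\sqrt T/\log T\le F(v)\le C\sqrt T\log T$. This lower bound holds for the robust regret of every bandit policy.*

Appendices B.4–B.6 prove Theorem 3. It says that a prior in $\Phi_K$ which improves the proxy by a large enough constant factor over a weak prior has true value $\widetilde\Omega(T^{3/4})$. Extreme prior means are not needed for this. For $v\ge C\log^2T$, the upper bound in (a) is attained by priors $\varphi_{1,\kappa}$.

These priors also give a heuristic for the exponent. One pull moves a posterior by about $\kappa^{-1/2}$ standard deviations, so the race between arms lasts about $v\approx\sqrt\kappa$ rounds. Over that time a gap $\Delta$ is worth a lead of $\Delta v$ pulls, and noise is worth $\sqrt v$ pulls. Gaps below $1/\sqrt v$ are decided by chance, at a cost of $T/\sqrt v$.

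The difficult step is to show that the real race also ends quickly, for asymmetric priors and any number of arms. We use the following inequality.

**Lemma 1 (Path counting).** *Suppose a learner's action probabilities are positive and depend only on $(n,S)$. Let $\psi^t$ be their value after $t$ rounds. For every task and every stopping time $\tau\le N$ of the observed history,*
$$\mathbb E\prod_{t=1}^{\tau}\frac{\psi^{t}_{A_t}}{\psi^{t-1}_{A_t}}\le(N+1)^A.$$

The total expected log-reinforcement of played actions is therefore at most $A\log(N+1)$. Under a pessimistic prior, each close round uses up a definite amount of this budget.

## 5 Optimistic Warm Starts

Let $\Phi_+:=\{\varphi\in\Phi:\nu_a\ge1\text{ for all }a\}$, with no condition on the precisions.

**Theorem 4 (Soundness under optimism).** *Every $\varphi\in\Phi_+$ satisfies*
$$V^{\rm true}(\varphi)\le C\big(V^{\rm ODE}(\varphi)+\sqrt T\log T\big)\le C\log^2T\cdot V^{\rm ODE}(\varphi).$$
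*The prior $\mathcal N(1,1)$ on every arm has $V^{\rm ODE}\le C\sqrt T/\log T$.*

Appendix B.6 gives the proof. Hence any constant-factor minimizer of the proxy over $\Phi_+$ has true value $O(\sqrt T\log T)$, which is optimal up to logarithmic factors.

## 6 Conclusion and Limitations

Exact minimization of the belief ODE selects priors under which Thompson sampling commits to an arm too early. For comparable precisions, a proxy value $v$ below the threshold $c\sqrt T/\log T$ costs about $T/\sqrt{1+v}$ in true regret. Optimistic priors avoid this cost.

The tight law requires comparable precisions. For arbitrary product priors we prove only Theorem 2. The lower bounds use Gaussian rewards and a population with full support, and for Beta priors we prove only Proposition 1. We have not optimized the logarithmic factors or the dependence on $A$, and we make no numerical claim for short horizons. The results do not concern proxies trained on stochastic rollouts, such as the default neural surrogate of Mukherjee et al. (2026).

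## A Extended Related Work

The objective and the proxy are due to Mukherjee et al. (2026). Their error bound for the flow, Theorem 5, grows exponentially in $T$. Its proof evaluates the regret rate at the mean belief, whereas true regret is the mean of that rate over random beliefs.

Fluid descriptions of index policies appear in Kalvit and Zeevi (2021) and Wang et al. (2026). For Thompson sampling, noise is known to persist at ties (Kalvit and Zeevi, 2021; Han, 2026) and at gaps of order $T^{-1/2}$ (Kuang and Wager, 2021). Such gaps can account for only $O(\sqrt T)$ regret, while the discrepancy here is as large as $T$. Yan and Zhong (2026) use optimism to stabilize pull counts for inference, which is similar in spirit to Theorem 4.

Lock-in by positive feedback is classical (Arthur, 1989), as is the escape of urn processes from unstable equilibria (Pemantle, 1990). The closest bandit result is the self-confirming regime of Dai et al. (2026), in which Thompson sampling over a fixed misspecified model class settles on a random arm. These works do not optimize a prior against a fluid model. Gao et al. (2023) measure trade-offs between proxy and true objectives empirically, for learned reward models.

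Lemma 3 below is the standard change of measure (Garivier et al., 2019). Step 1 of the proof of Theorem 4 follows Agrawal and Goyal (2013). The counting in Lemma 1 is analogous to bounding a Shtarkov (1987) sum by the number of types.

## B Proofs

Let $Z$ be standard normal and $H(z):=\mathbb P(Z>z)$. For $z,x\ge0$ we have $H(z)\le e^{-z^2/2}$ and $H(z+x)\le H(z)e^{-zx}$. We draw each arm's reward sequence in advance, and $W_a(n)$ denotes the centred sum of its first $n$ terms. A *leader* is an arm with the largest posterior mean. We write $\vartheta^0:=(3/4,\dots,3/4)$.

### B.1 Two Transfer Lemmas

**Lemma 2 (From boxes to robust values).** *For measurable $f\ge0$ and a box $E\subset\Theta$ of volume $|E|>0$, we have $\inf_Ef\le C\,\mathcal V[f]\log(2/|E|)$.*

*Proof.* Let $Q_m=(1-s)\widehat P_m+s\widehat P_m(\cdot\mid E)$. By convexity, $D_{\rm KL}(Q_m\|\widehat P_m)\le s\log(1/\widehat P_m(E))\le Cs\log(2/|E|)$. Hence $s=c/\log(2/|E|)$ is feasible for all $m$, and $\mathbb E_{Q_m}f\ge s\inf_Ef$. □

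The proxy is continuous in $\vartheta$, so it attains its infimum on each closed box.

**Lemma 3 (Change of measure).** *Suppose an event determined by the first $N$ rounds has probability at least $p$ under $\vartheta^0$. If $\|\vartheta-\vartheta^0\|_\infty\le N^{-1/2}$, then its probability $q$ under $\vartheta$ is at least $e^{-2/p}$.*

*Proof.* The KL divergence between the two laws of the history is at most $1/2$. Data processing gives $p\log(1/q)-\log2\le1/2$. □

### B.2 Collapse of the Proxy

*Proof of Theorem 1.* Let arm 1 be optimal and set $\gamma:=B/\sqrt\kappa\le B$. Along the flow,
$$\mu_b=-B+(B+\vartheta_b)\frac{n_b}{\kappa+n_b}.$$
Arms with gap below $1/(BT)$ contribute at most $1/B$ in total. Fix an arm $a$ with $\Delta_a\ge1/(BT)$ and let $h:=n_1-n_a$.

*Step 1: the best arm never trails.* Let $b$ be any arm. When $n_1=n_b$, the two posteriors have equal variance and $\mu_1\ge\mu_b$, so $\psi_1\ge\psi_b$. The vector field is locally Lipschitz. On each bounded time interval we thus have $\dot n_1-\dot n_b\ge-C'|n_1-n_b|$ for some finite $C'$. It follows that $n_1\ge n_b$ at all times. Consequently $n_1\ge t/A$, and arm 1 is always a leader.

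*Step 2: the lead grows exponentially.* Let $t\le\varepsilon\kappa$ for a small constant $\varepsilon$, and set $d:=\sqrt\kappa(\mu_1-\mu_a)$. Then
$$d\ge\frac{\gamma h}4+\frac{\Delta_at}{2A\sqrt\kappa}.\tag{2}$$
Suppose first that $X_a$ had the same variance $s^2\le1/\kappa$ as $X_1$. Exchanging the two draws would give
$$\psi_1-\psi_a=\mathbb E\big[1-e^{-(\mu_1-\mu_a)(X_1-X_a)/s^2};\ \text{arm 1 is played}\big]\ge2^{1-A}H(1)(1-e^{-d}).$$
The inequality restricts to the event that $X_1\ge\mu_1+s$ and all other draws are at most $\mu_1$.

Restoring the variance of $X_a$ changes its law by at most $Ch/\kappa$ in total variation. By (2) and $B\sqrt\kappa\ge4/\varepsilon$, we have $h/\kappa\le\varepsilon\min(1,d)$. For small $\varepsilon$ this yields $\dot h\ge c\min(1,d)$.

Put $y:=\gamma h+1/(AB^2T)$. For $1/\gamma\le t\le\varepsilon\kappa$, (2) gives $d\ge y/4$, and so $\dot y\ge c\gamma\min(1,y)$. Hence
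$$d(t_0)\ge2+2\sqrt{\log(2BT)}\qquad\text{at}\qquad t_0=C\gamma^{-1}\log(BT).$$
The hypothesis on $B\sqrt\kappa$ ensures $t_0\le\varepsilon\kappa$.

*Step 3: the trailing arm stops.* The mean $\mu_1$ never decreases, and $d\mu_a/dn_a\le2\gamma/\sqrt\kappa$. After $t_0$, as long as $n_a\le n_a(t_0)+1/\gamma$, we therefore have $d\ge2\sqrt{\log(2BT)}$ and $\psi_a\le H(d/\sqrt2)\le1/(2\gamma T)$. At this rate $n_a$ cannot gain $1/\gamma$ before time $T$. Thus $n_a(T)\le t_0+1/\gamma$. Summing over arms gives the bound, and $B\to\infty$ gives the infimum. □

*Proof of Proposition 1.* Write the posteriors as $\mathrm{Beta}(\alpha_b,1+\beta_b)$ and set $\Sigma:=\sum_b\alpha_b$. Under independent $\mathrm{Beta}(\alpha_b,1)$ laws, arm $b$ has the largest draw with probability $\alpha_b/\Sigma$. Comparing densities gives
$$\psi_b\le\rho\,\frac{\alpha_b}\Sigma,\qquad\rho:=\prod_j\frac{\Gamma(1+\alpha_j+\beta_j)}{\Gamma(1+\alpha_j)\Gamma(1+\beta_j)}.\tag{3}$$
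For $\alpha\le1$ and $t\le T$, the factor $\rho$ is bounded in terms of $A$ and $T$.

In the flow, $\alpha_b=\alpha+n_b\vartheta_b$. Let arm 1 be optimal. At equal counts its posterior dominates in likelihood ratio, so Step 1 above again gives $n_1\ge n_b$. Hence $\alpha_1/\Sigma\ge1/A$. Applying (3) to the other arms gives $\psi_1\ge(1-A(\rho-1))\alpha_1/\Sigma$.

Fix $\varepsilon>0$ and an arm with $\Delta_a\ge\varepsilon$, so that $\vartheta_a/\vartheta_1\le1-\varepsilon$. As $t,\alpha\to0$ we have $\rho\to1$ uniformly in $\vartheta$. So there is $t_0\le\min(\varepsilon,1/2)$ such that, for small $\alpha$,
$$\tfrac d{dt}\log\alpha_a\le(1-\varepsilon/2)\tfrac d{dt}\log\alpha_1\quad\text{on }[0,t_0].$$
Integrating gives $\alpha_a(t_0)\le\alpha^{\varepsilon/2}$.

After $t_0$ we have $\Sigma\ge\varepsilon t_0/A$. Hence $\dot\alpha_a\le\psi_a\le C'\alpha_a$, with $C'$ independent of $\alpha$ and $\vartheta$, and $n_a(T)\le t_0+C'Te^{C'T}\alpha^{\varepsilon/2}$. Thus $\limsup_{\alpha\downarrow0}\sup_\vartheta\ell\le\varepsilon(T+A)$ for every $\varepsilon$.

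For the real algorithm, all $\alpha_b$ equal $\alpha$ before the first success. Then $\rho\to1$, and (3) makes $\psi$ asymptotically uniform. After that success, (3) gives each arm without a success probability $O(\alpha)$. □

### B.3 Consequences of a Small Proxy Value

Lemmas 4 and 5 assume $\varphi\in\Phi$ and $V^{\rm ODE}(\varphi)\le v\le c_0\sqrt T/\log T$, with $c_0$ small.

**Lemma 4 (Forced pessimism).** *Every arm has $\nu_b<0$ and $H\big(\sqrt{\kappa_b}(1/4-\nu_b)\big)\le C/T$.*

*Proof.* Let $\eta=T^{-1/2}$. For each arm $a$, Lemma 2 gives a task with $\vartheta_a\in[2\eta/3,\eta]$, all other means in $[0,\eta/3]$, and
$$\sum_{b\ne a}n_b(T)\le\varepsilon T,\qquad\varepsilon=Cc_0.\tag{4}$$
On these tasks, $0\le\mu_b-\kappa_b\nu_b/k_b\le k_b^{-1/2}$ for every $b$.

*Step 1: the signs.* Use the task of an arm $a$ that minimizes $\kappa_a\nu_a/(\kappa_a+T/4)$. Suppose $\nu_b\ge0$ for some $b\ne a$. On $[T/2,T]$ we have $n_a\ge T/4\ge n_b$. Whatever the sign of $\nu_a$, this gives $\kappa_a\nu_a/k_a\le\kappa_b\nu_b/k_b$.

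Hence $\mu_a-\mu_b\le k_a^{-1/2}$ and $1-\psi_a\ge H(1)$ on that interval, contradicting (4). So $\nu_b<0$ for all $b\ne a$, and $\nu_a<0$ by minimality.

*Step 2: the tail.* Fix $b$, use the task of another arm, and let $z:=\sqrt{\kappa_b}|\nu_b|$. Every draw is negative with probability at least $H(1)$, so
$$\dot n_b\ge cH\big(\kappa_b|\nu_b|/\sqrt{k_b}\big)\ge cH(z).$$
If $n_b(T/2)\ge\kappa_bz^2$, then $\dot n_b\ge cH(1)$ on $[T/2,T]$, again contradicting (4). Therefore $H(z)\le C\kappa_bz^2/T$, and
$$H(z+\sqrt{\kappa_b}/4)\le\frac CT\,\kappa_bz^2e^{-z\sqrt{\kappa_b}/4}\le\frac CT.\qquad\square$$

For a belief state $(\mu,k)$, let $X_a^{(s)}$ be a draw for arm $a$ after $s\ge0$ further pulls with average reward $5/8$. For $b\ne a$, with $X_b$ an independent draw from the current state, define
$$q_{ab}(s):=\mathbb P\big(X_b>X_a^{(s)}\big),\qquad I_{ab}:=\int_0^{T/2}q_{ab}(s)\,ds.$$

**Lemma 5 (Every arm can pull ahead quickly).** *At the prior, $I_{ab}\le C(1+v)$ for all $a\ne b$.*

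*Proof.* Lemma 2 gives a task with $\vartheta_a\in[1/2,5/8]$, all other means in $[1/4,3/8]$, and $\int_0^T(1-\psi_a)\,dt\le Cv\le T/2$. Let $X_b(t)$ be a draw from its flow posterior. We claim that for all $u$,
$$\mathbb P(X_b(0)>u)\le2\,\mathbb P(X_b(t)>u)+C/T.$$
For $u>1/4$ this is Lemma 4. For $u\le1/4\le\vartheta_b$ it follows from
$$\sqrt{k_b}(\mu_b-u)=\frac{\kappa_b(\nu_b-u)+n_b(\vartheta_b-u)}{\sqrt{\kappa_b+n_b}}\ge\min\{0,\sqrt{\kappa_b}(\nu_b-u)\}.$$

Since $\vartheta_a\le5/8$, the draw $X_a(t)$ is stochastically smaller than $X_a^{(n_a(t))}$. Hence $q_{ab}(n_a(t))\le2(1-\psi_a(t))+C/T$. Multiply by $\dot n_a\le1$, integrate over $[0,T]$, and use $n_a(T)\ge T/2$. □

**Lemma 6 (Uninterrupted runs).** *Suppose $a$ is a leader, $\mu_a\le5/8$ and $\vartheta_a\ge3/4$. Then Thompson sampling plays $a$ in all remaining rounds with probability at least $c\exp(-C\sum_{b\ne a}I_{ab})$.*

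*Proof.* Each $q_{ab}$ is nonincreasing, so $\sum_{j=0}^{T-1}q_{ab}(j)\le1+2I_{ab}$.

A Gaussian random walk with drift at least $1/8$ stays nonnegative with probability at least $c$. We may therefore condition on future rewards of $a$ whose running averages are all at least $5/8$.

After $j$ consecutive pulls, $a$ is still a leader and $\psi_a\ge\max\{2^{-A},1-\sum_{b\ne a}q_{ab}(j)\}$. Thus $-\log\psi_a\le2^A\sum_{b\ne a}q_{ab}(j)$. Summing over $j$ proves the claim. □

*Proof of Theorem 2.* Let $a$ maximize $\nu_a$. By Lemmas 4–6, on every task with $\vartheta_a\ge3/4$, only arm $a$ is played with probability at least $ce^{-Cv}$. With nominal probability at least $c$, we have $\vartheta_a\in[3/4,13/16]$ while another mean exceeds $7/8$. Such a run then costs at least $T/16$. □

### B.4 The Lower Bound in Theorem 3(a)

*Proof of Lemma 1.* Condition on all reward sequences. Then $\psi$ is a function of $n$, and a history is a lattice path $0=n^0,n^1,\dots$ with $n^t=n^{t-1}+e_{a_t}$.

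Let $w(n)$ be the sum of $\prod_t\psi_{a_t}(n^t)$ over all paths from $0$ to $n$. Then $w(0)=1$ and
$$w(n)=\sum_{a:\,n_a\ge1}\psi_a(n)\,w(n-e_a),$$
so $w\le1$ by induction.

A path has probability $\prod_t\psi_{a_t}(n^{t-1})$. The conditional expectation in the lemma is therefore the sum of $\prod_t\psi_{a_t}(n^t)$ over stopped paths. This is at most $\sum_{\|n\|_1\le N}w(n)\le(N+1)^A$. □

Now let $\varphi\in\Phi_K$ satisfy the hypothesis of Lemma 4. Define
$$\kappa:=\min_a\kappa_a,\qquad\sigma:=\kappa^{-1/2},\qquad B:=1-\max_a\nu_a>1,\qquad\gamma:=B\sigma.$$
We will choose a large constant $C_1$ and then a small constant $\gamma_0$. If $\gamma\le\gamma_0$, set
$$L:=2\sqrt{\log(1/\gamma)},\qquad N:=\lceil C_1\gamma^{-1}\log(1/\gamma)\rceil.$$
Otherwise set $L:=0$ and $N:=16$.

Let $G$ be the difference between the two largest posterior means. Call a state *decided* if $G\ge L\sigma$ and every arm has $|\mu_b-\nu_b|\le1/8$ and $k_b\le(K+1)\kappa$.

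**Lemma 7 (Ties are broken quickly).** *Under $\vartheta^0$, a decided state is reached within $N$ rounds with probability at least $1/2$.*

*Proof.* If $\gamma>\gamma_0$, the prior is decided. Assume $\gamma\le\gamma_0$. For small $\gamma_0$ we have $N+1\le\gamma^{-2}\le\kappa$, so the precision condition holds through round $N$, and $\sigma\le\gamma\le1$. The constants below do not depend on $C_1$ or $\gamma_0$.

Let $\xi_t$ be the change in the posterior mean of the arm played in round $t$. Let $\tau$ be the first $t\ge0$ at which $G_t\ge L\sigma$, or $\sum_{s\le t}|\xi_s|>1/8$, or $t=N$. We may assume $\tau\ge1$. Put $g:=B/\kappa=\gamma\sigma$.

*Step 1: increments.* Consider a state before $\tau$, with leader $a$. Set $D_b:=3/4-\mu_b$ and $x_b:=(\mu_a-\mu_b)/\sigma$. Then
$$D_b\ge B/2,\qquad D_b+1\le B(2+x_b),\qquad\psi_b\le e^{-x_b^2/4}.\tag{5}$$
If $b$ is played, the next increment is $(D_b+Z)/(k_b+1)$. By (5), the increment has second moment at most $Cg^2$ given the state. Hence
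$$\mathbb E\sum_{t\le\tau}|\xi_t|\le CgN\le CC_1\gamma\log(1/\gamma),\qquad\mathbb E|\xi_\tau|\le Cg\sqrt N\le C\sigma.\tag{6}$$

*Step 2: a close round is reinforcing.* Suppose $b$ is played and returns $Y\sim\mathcal N(3/4,1)$. Let $\psi'$ be the new action probabilities, and let $\rho_Y$ be the ratio of the new posterior density of $b$ to the old one. Let $E_b$ be the event that $b$ has the largest of a fresh set of draws from the old posteriors. By Jensen's inequality,
$$\log(\psi_b'/\psi_b)=\log\mathbb E_X[\rho_Y(X_b)\mid E_b]\ge\mathbb E_X[\log\rho_Y(X_b)\mid E_b].$$
The ratio $\rho_Y$ is the likelihood divided by the $\mathcal N(\mu_b,1+1/k_b)$ density at $Y$. Therefore
$$\mathbb E_Y\log\rho_Y(\mu_b+u)=D_bu-\frac{u^2}2-\frac{1+D_b^2}{2(k_b+1)}+\frac12\log(1+1/k_b).$$
Put $u_b:=X_b-\mu_b$. The event $E_b$ is increasing in $u_b$, so $\mathbb E[u_b;E_b]\ge0$. Averaging over the played arm and using (5) gives
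$$\sum_b\psi_b\,\mathbb E_Y\log\frac{\psi'_b}{\psi_b}\ \ge\ \frac B2\sum_b\mathbb E[u_b;E_b]-C\gamma^2\ \ge\ \frac B2\Big(\mathbb E\max_bX_b-\mu_a\Big)-C\gamma^2.\tag{7}$$

Call a state *close* if $G\le R\sigma$, where $R$ is a constant fixed in Step 3. If $a'$ has the second largest mean, the bracket in (7) is at least $\mathbb E(X_{a'}-X_a)_+$. It is thus nonnegative in every state and at least $c\sigma$ in a close state.

Let $N_c$ count the close states before $\tau$. The log-ratios are integrable, since $-\log\psi_b$ grows at most quadratically in the rewards. Lemma 1, Jensen's inequality and (7) give $c\gamma\,\mathbb EN_c\le A\log(N+1)+C\gamma^2N$. Hence
$$\mathbb EN_c\le C\gamma^{-1}\log(1/\gamma).\tag{8}$$

*Step 3: other rounds widen the lead.* If the leader is played, then $G_{t+1}\ge G_t+\xi_{t+1}$. Otherwise $G_{t+1}\ge G_t-|\xi_{t+1}|$. The drift of $G$ is thus at least
$$\frac{\psi_aB}{2(k_a+1)}-\frac1\kappa\sum_{b\ne a}\psi_b(D_b+1).$$
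By (5), this is always at least $-Cg$. If $R$ is large in terms of $A$ and $K$, it is at least $cg$ in every state that is not close.

Since $G_\tau\le L\sigma+|\xi_\tau|$, summing the drift and using (6) gives
$$cg\,\mathbb E\tau\le(L+C)\sigma+Cg\,\mathbb EN_c.$$
By (8), $\mathbb E\tau\le C_2\gamma^{-1}\log(1/\gamma)$. Taking $C_1\ge4C_2$ gives $\mathbb P(\tau=N)\le1/4$. For small $\gamma_0$, (6) gives $\mathbb P(\sum_{t\le\tau}|\xi_t|>1/8)\le1/4$. Outside these two events, the state at $\tau$ is decided. □

*Proof of the lower bound in Theorem 3(a).*

*Step 1: the proxy bounds $N$.* Let $b$ maximize $\nu_b$ and let $a\ne b$. At the prior, $X_a^{(s)}$ has mean at most $\nu_b+sB/\kappa$, which is at most $\nu_b+\sigma$ for $s\le1/\gamma$. On that range $q_{ab}(s)\ge H(\sqrt K)$. Lemma 5 gives $\min(1/\gamma,T/2)\le C(1+v)$. Hence
$$16\le N\le C(1+v)\log(2+v)\le T/2.\tag{9}$$

*Step 2: a decision lasts.* In a decided state with leader $a$, we have $5/8-\mu_a\in[B/2,B]$. The mean of $X_a^{(s)}$ is then at least $\mu_a+c\sigma\gamma\min(s,\kappa)$, so
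$$q_{ab}(s)\le\exp\big(-L^2/4-c\gamma^2\min(s,\kappa)^2\big).$$
The integral of this bound over $[0,8k_aB]$ is at most $Ce^{-L^2/4}/\gamma+C\kappa Be^{-c\kappa B^2}\le C$.

For $s\ge8k_aB$, the mean of $X_a^{(s)}$ is at least $1/2$. Since $\mu_b\le\nu_b+1/8$ and $k_b\ge\kappa_b$, Lemma 4 gives
$$q_{ab}(s)\le\mathbb P(X_b>3/8)+\mathbb P(X_a^{(s)}<3/8)\le C/T+e^{-s/128}.$$
Thus $I_{ab}\le C$. By Lemma 6, if $\vartheta_a\ge3/4$, then $a$ is played until the horizon with probability at least $c$.

*Step 3: the decision can be wrong.* By Lemma 7, there is an arm $a$ such that, with probability at least $1/(2A)$ under $\vartheta^0$, the first decided state occurs by round $N$ and has leader $a$. Let $\eta:=N^{-1/2}$ and consider the box
$$\vartheta_a\in\tfrac34+[0,\eta/3],\qquad\vartheta_b\in\tfrac34+[2\eta/3,\eta]\quad(b\ne a).$$
By Lemma 3, the same event has probability at least $c$ on every task in this box. Step 2 then gives $\mathrm{BR}_T\ge c(T-N)\eta$ there. Lemma 2 yields $V^{\rm true}\ge cT/(\sqrt N\log N)$, and (9) completes the proof. □

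### B.5 The Upper Bound in Theorem 3(a)

Let $\lambda:=8\log T$. Let $\mathcal G$ be the event that $|W_b(n)|\le\sqrt{n\lambda}$ for all $b$ and $n\le T$, and that every draw is within $\sqrt\lambda$ posterior standard deviations of its mean. Then $\mathbb P(\mathcal G^c)\le CT^{-3}$.

**Lemma 8 (Large gaps are resolved correctly).** *For $1\le\kappa\le T$, we have $\sup_\vartheta\mathrm{BR}_T(\vartheta;\varphi_{1,\kappa})\le CT\kappa^{-1/4}\lambda^{3/4}$.*

*Proof.* Let arm 1 be optimal. Fix an arm $a$ whose gap $\Delta$ satisfies $\Delta^2\ge C_3\lambda^{3/2}/\sqrt\kappa$, with $C_3$ large. Arms with smaller gaps contribute at most the claimed bound.

Let $J:=\lceil40\sqrt{\kappa\lambda}/\Delta\rceil$. For large $C_3$ we have $J\le\kappa/8$ and $\sqrt{\lambda/\kappa}\le1/8$. With $u(n):=n/(\kappa+n)$, on $\mathcal G$ every draw satisfies
$$|X_b+1-(1+\vartheta_b)u(n_b)|\le2\sqrt{\lambda/\kappa}.\tag{10}$$

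*Step 1: pairwise odds.* Call a round a *duel* if arm 1 or arm $a$ is played. In each round, first reveal the other draws and the unordered pair $\{X_1,X_a\}=\{p,q\}$, with $p>q$. This determines whether the round is a duel. Since the two priors agree, the conditional log-odds of $X_1=p$ are $(p-q)\Lambda$, where
$$\Lambda=n_1\Delta+(n_1-n_a)\Big(\vartheta_a-\frac{p+q}2\Big)+W_1(n_1)-W_a(n_a).$$

Let $h_j$ be $n_1-n_a$ after $j$ duels. It is the sum of the drifts $\tanh((p-q)\Lambda/2)$ and a martingale whose increments have range two. By the Azuma–Hoeffding inequality, this martingale is at least $-\sqrt{j\lambda}$ for all $j\le T$, except with probability $T^{-3}$. We work on this event and on $\mathcal G$.

*Step 2: arm 1 does not fall far behind.* We show by induction that $h_j\ge-2\sqrt{j\lambda}$ for $j\le J$. Assume this for all $i<j$.

At duel $i+1$, (10) gives $p,q\in[-5/4,-1/2]$. Since $n_1=(i+h_i)/2$, it follows that
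$$\Lambda\ge i\Delta/2-9\sqrt{i\lambda}.$$
The drift is therefore nonnegative unless $0<i<j_0:=324\lambda/\Delta^2$.

Because $j_0\le(324/C_3)\sqrt{\kappa/\lambda}$, for these $i$ the bound (10) gives $p-q\le5\sqrt{\lambda/\kappa}$. The total drift is thus at least $-23j_0\sqrt{\lambda/\kappa}\sqrt{j\lambda}$, which is at least $-\sqrt{j\lambda}$ for large $C_3$. This closes the induction.

*Step 3: arm $a$ is dropped.* If $J$ duels occur, then at that time $n_1\ge J/2-\sqrt{J\lambda}$ and $n_a\le J/2+\sqrt{J\lambda}$. The function $u$ is increasing and $1/\kappa$-Lipschitz. Until $a$ is played again, (10) gives
$$X_1-X_a\ge\Delta u(J/2)-\frac{4\sqrt{J\lambda}}\kappa-4\sqrt{\lambda/\kappa}\ge\frac{\Delta J}{4\kappa}-8\sqrt{\lambda/\kappa}>0.$$
So $a$ is never played again. It contributes at most $\Delta J\le C\sqrt{\kappa\lambda}$, which is within the claimed bound because $\kappa\le T$. The exceptional events contribute $O(1)$. □

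*Proof of the upper bound in Theorem 3(a).* If $v\ge C'\log^2T$ for a large constant $C'$, take $\sqrt\kappa=v/(C\log T)$. Theorem 1 gives $V^{\rm ODE}(\varphi_{1,\kappa})\le v$, and Lemma 8 gives the stated true value. For smaller $v$, Theorem 1 shows that the constraint is feasible, and the trivial bound $F(v)\le T$ suffices. □

### B.6 Optimistic Priors

*Proof of Theorem 4.* Write $v:=V^{\rm ODE}(\varphi)$.

*Step 1: true regret.* Let arm 1 be optimal. Fix $a$ with gap $\Delta>0$ and set $x:=\vartheta_1-\Delta/2$. On $\mathcal G$, we have $X_a\le x$ once $n_a\ge4\kappa_a\nu_a/\Delta+64\lambda/\Delta^2$. Further pulls of $a$ occur only in *low* rounds, in which all draws are at most $x$.

Condition on the rewards of arm 1, and let $p_n:=\mathbb P(X_1>x)$ after $n$ pulls of that arm. In any round with all other draws at most $x$, arm 1 exceeds $x$ and is played with probability $p_{n_1}$. The expected number of low rounds with $n_1=n$ is therefore at most $\min(T,1/p_n-1)$.

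Since $\nu_1\ge\vartheta_1$,
$$p_n\ge H\Big(-\frac{W_1(n)}{\sqrt{\kappa_1+n}}-\frac{\Delta\sqrt n}2\Big).$$
Hence $\mathbb P(p_n\le y)\le y$ for $y<1/2$, which gives $\mathbb E\min(T,1/p_n)\le2+\log T$. For $n\ge16\lambda/\Delta^2$, the same display gives $\mathbb E\min(T,1/p_n-1)\le CT^{-3}$.

There are thus at most $C\log^2T/\Delta^2$ low rounds in expectation. Gaps below $\log T/\sqrt T$ cost at most $\sqrt T\log T$, so
$$V^{\rm true}(\varphi)\le C\big(\sqrt T\log T+\max_a\kappa_a\nu_a\big).\tag{11}$$

*Step 2: the flow detects a strong prior.* For each $a$, Lemma 2 gives a task with $\vartheta_a\in[3/16,1/4]$, all other means in $[0,1/8]$, and $\sum_{b\ne a}n_b(T)\le s:=Cv$. If $s>T/20$, then $V^{\rm true}\le T\le Cv$. So assume $s\le T/20$.

Let $y_b:=\kappa_b\nu_b/(\kappa_b+s)$, and use the task of an arm $a$ that minimizes $y_a$. At some time in $[T/2,T]$ we have $\psi_a>1/2$, and at that time $n_a\ge8s$. For all $b\ne a$ this gives
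$$y_a\le y_b\le\mu_b<\mu_a\le\frac{\kappa_a\nu_a+2s}{\kappa_a+8s}\le\max(y_a,2/7).$$
Hence every $y_b$ is below $2/7$. Since $\kappa_b\le\kappa_b\nu_b$, it follows that $\kappa_b\nu_b\le s$. With (11), this proves the first inequality. The second holds because Lemma 4 forces $v>c_0\sqrt T/\log T$ on $\Phi_+$.

*Step 3: the prior $\mathcal N(1,1)$.* Let arm 1 be optimal. Step 1 of the proof of Theorem 1 gives $n_1\ge n_a$. Also $\mu_1\ge\vartheta_1$ and $\mu_a\le\vartheta_a+1/n_a$. Once $n_a\ge2/\Delta_a$, we therefore have $\dot n_a\le e^{-n_a\Delta_a^2/16}$. Integrating gives
$$\Delta_an_a(T)\le2+\frac{16}{\Delta_a}\log\Big(1+\frac{T\Delta_a^2}{16}\Big)\le2+4\sqrt T.$$

Let $E$ be the set of tasks with two means within $T^{-1/4}$ of each other. Outside $E$, we have $\ell\le CT^{1/4}\log T$. Assumption 1 gives $\widehat P_m(E)\le CT^{-1/4}$. By data processing, every $Q$ in the $m$-th ball satisfies
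$$Q(E)\le\frac{\delta_m+\log2}{\log(1/\widehat P_m(E))}\le\frac C{\log T}.$$
Hence $V^{\rm ODE}\le C\sqrt T/\log T$. □

*Proof of Theorem 3(b).* The upper bound follows from Theorem 4 with the prior $\mathcal N(1,1)$.

For the lower bound, fix any policy. Under $\vartheta^0$, some arm $b\in\{1,2\}$ is played at most $T/2$ times with probability at least $1/2$. Let $\eta=T^{-1/2}$, and take $\vartheta_b\in3/4+[2\eta/3,\eta]$ with all other means in $3/4+[0,\eta/3]$. By Lemma 3, the regret is at least $c\sqrt T$ throughout this box. Lemma 2 gives robust regret at least $c\sqrt T/\log T$. □
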